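# Longer Horizons Amplify Offline Noise in Data-based Moving Horizon Estimation: Matching Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study how bounded offline noise affects the sample- and data-based moving horizon estimator of Wolff et al. (2025). Their error bound contains an offset that grows with the horizon $L$, which they attribute to their proof. We show that growth is unavoidable for this estimator. Consider any controllable linear system whose compact constraint sets have the origin as an interior point. For large $L$, worst-case noise of size $\varepsilon$ causes an offset of order at least $\min\{1,\varepsilon\sqrt L\}$, for every admissible experiment, all measurement times and all weights. Conversely, assume sample-based detectability, regularization weights of the standard order, and a data length $N$ exceeding a constant multiple of $L$. Then a multisine experiment achieves the order $\min\{1,\varepsilon\sqrt L\,(1+L/\sqrt N)\}$. For a scalar example, no experiment does better. The second term is caused by enforcing the true state constraints.

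**Keywords:** Data-based estimation, Moving horizon estimation, Lower bounds, Experiment design

## 1. Introduction

This work concerns moving horizon estimation (MHE) for linear systems with an unknown model. In model-based MHE with a discounted cost, the disturbance gains can be bounded uniformly over all sufficiently long horizons (Schiller et al., 2023). A long horizon then costs computation, but no guaranteed accuracy.

Data-based MHE replaces the model by Hankel matrices of a noisy offline trajectory (Wolff et al., 2024), using the fundamental lemma of Willems et al. (2005). Wolff et al. (2025) extended it to irregular online measurements. Their error bound consists of a transient, a term for the online noise, and a constant that we call the *offset*. For horizon $L$, data length $N$ and offline noise level $\varepsilon$, their bound on the offset is of order $\varepsilon L\sqrt N$ at best.

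Their Remark 2 ascribes the growth in $L$ to the proof technique and leaves its removal for future work. The question matters for sparse measurements, because their theorem requires $L$ to be at least the largest gap between measurements. Later works give upper bounds for related estimators (Li and Yin, 2026; Duan et al., 2026; Yao et al., 2026). We know of no published lower bound.

The closest negative results come from worst-case system identification. Least-squares estimates of finite impulse responses can diverge with the model order (Akçay and Hjalmarsson, 1994), and identification to the noise level in the $\ell_1$ norm needs exponentially long experiments (Dahleh et al., 1993; Poolla and Tikku, 1994). We borrow from this literature the idea of aligning bounded noise with the coefficients of an estimator. There, however, the number of unknown parameters grows.

Here, the system is fixed and only the horizon grows. After recalling the estimator (Section 3), we prove three bounds on its offset (Section 4). Throughout, the system is controllable, the origin is interior to the constraint sets, and $L$ exceeds a constant. The orders below apply until they reach the size of the state constraint set.

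- The offset is at least of order $\varepsilon\sqrt L$ for every system, experiment and tuning. Hence no proof can give a horizon-independent offset that vanishes with the noise.
- Under detectability, with weights of the standard order and $N/L$ above a constant, a suitable experiment achieves $\varepsilon(\sqrt L+L^{3/2}/\sqrt N)$.
- In the same regime, both terms are necessary for a unit delay. For this system, random binary inputs give at least $\varepsilon L/\sqrt{\ln N}$ with high probability.

Section 5 shows the growth in closed form for a constant sensor bias.

## 2. Preliminaries and Setup

Intervals of time indices contain integers only. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. The Hankel matrix of depth $L$ of $z(0),\dots,z(N-1)$ is $H_L(z_{[0,N-1]})$. We abbreviate
$$z[k]=\begin{pmatrix}z(k)&\cdots&z(k+N-L-1)\end{pmatrix},$$
so that $H_{L+1}(z_{[0,N-1]})$ has the block rows $z[0],\dots,z[L]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors independent of $L$, $N$, $\varepsilon$ and the experiment.

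We use four classical facts.

**Lemma 1.**

(a) (Khintchine's inequality; Szarek, 1976.) For real $a_j$ and independent uniform signs $s_j$, we have $\mathbb E|\sum_js_ja_j|\ge\|a\|/\sqrt2$.

(b) (Rudin–Shapiro signs; Rudin, 1959.) If $W$ is a power of two, there are signs $\rho_0,\dots,\rho_{W-1}$ with $|\sum_k\rho_ke^{\mathrm ik\omega}|\le\sqrt{2W}$ for all $\omega$.

(c) (Šidák, 1967.) Centered jointly Gaussian variables $Z_j$ satisfy $\mathbb P(\max_j|Z_j|\le\Lambda)\ge\prod_j\mathbb P(|Z_j|\le\Lambda)$.

(d) (Carleson, 1966; Hunt, 1968.) With an absolute constant, $\int_0^{2\pi}\max_t|\sum_{j=0}^ta_je^{\mathrm ij\omega}|^2\,d\omega\lesssim\|a\|^2$.

We consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A trajectory is *admissible* if its states lie in a given set $\mathbb X$ and its inputs in a given set $\mathbb U$.

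In the offline phase, a trajectory $(u^d,x^d,y^d)$ of length $N$ is recorded. The estimator receives $u^d$ and
$$\tilde x^d=x^d+e_x,\qquad\tilde y^d=y^d+e_y,\qquad\|e_x(t)\|_\infty,\ \|e_y(t)\|_\infty\le\varepsilon,\tag{2}$$
where $\varepsilon>0$. In the online phase, it receives an initial estimate $\hat x(0)\in\mathbb X$, the inputs, and $\tilde y(k)=y(k)+v(k)$ at the times $k$ in a set $\Omega$.

## 3. The Sample- and Data-based MHE Scheme

We recall the scheme of Wolff et al. (2025), with a common bound $\varepsilon$ for both offline noises. At time $t\ge1$, let $L_t=\min\{t,L\}$, $s=t-L_t$ and $\Omega_t=\Omega\cap[s,t-1]$. The scheme minimizes
$$J=2\eta^{L_t}\|\bar x(s)-\hat x(s)\|_{P_2}^2+\sum_{k\in\Omega_t}\eta^{t-k-1}\|\sigma^y(k)\|_R^2+c_\sigma\|\sigma^x\|^2+2c_\alpha\varepsilon^2\|\alpha\|^2\tag{3a}$$
over $\alpha,\bar x,\sigma^x,\sigma^y$, subject to
$$H_{L_t}(u^d_{[0,N-2]})\alpha=u_{[s,t-1]},\tag{3b}$$
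$$H^{\Omega_t}_{L_t}(\tilde y^d_{[0,N-2]})\alpha=\tilde y_{\Omega_t}-\sigma^y,\qquad H_{L_t+1}(\tilde x^d_{[0,N-1]})\alpha=\bar x_{[s,t]}+\sigma^x,\tag{3c}$$
$$\bar x(k)\in\mathbb X,\qquad k\in[s,t].\tag{3d}$$
The superscript $\Omega_t$ selects the block rows of the measured times. The estimate $\hat x(t)$ is the optimal $\bar x(t)$. The *weights* are any $P_2\succ0$, $R\succeq0$, $\eta\in[0,1)$ and $c_\sigma,c_\alpha>0$.

## 4. Limits of the Robust Stability Guarantees

We first define the smallest constant that can appear in a robust stability bound.

**Definition 1.** Fix the system, $\Omega$, the noise-free offline trajectory, $L$, $\varepsilon$ and the weights. The *offset* $\gamma_L$ is the infimum of all $\gamma\ge0$ for which there are $c_1,c_2\ge0$ and $\lambda\in[0,1)$ such that
$$\|x(t)-\hat x(t)\|\le c_1\lambda^t\|x(0)-\hat x(0)\|+c_2\sum_{k\in\Omega,\,k<t}\lambda^{t-k-1}\|v(k)\|+\gamma\tag{4}$$
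for all offline noises (2), admissible online trajectories, $\hat x(0)\in\mathbb X$, $v$ and $t\ge0$.

The constants $c_1,c_2,\lambda$ may depend on everything that was fixed. A lower bound on $\gamma_L$ therefore cannot be avoided by weakening the other terms of (4).

**Assumption 1.** The sets $\mathbb X$ and $\mathbb U$ are compact and contain the balls of some radius $2r>0$ around the origin.

**Assumption 2.** System (1) is controllable. The offline trajectory is admissible, and $H_{L+n+1}(u^d_{[0,N-1]})$ has full row rank.

We call such an offline trajectory an *experiment*.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $L\ge(n+1)^2$. There is $c>0$, depending only on $A$, $B$, $\mathbb X$ and $\mathbb U$, such that
$$\gamma_L\ge c\min\{1,\varepsilon\sqrt L\}$$
for every experiment of any length, every $\Omega$, and all weights.

The proof is given in Appendix A. In particular, $\gamma_L\ge c$ once $L\ge\varepsilon^{-2}$, however small the noise is.

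For the converse, we need detectability and weights of the right order.

**Assumption 3.** The weights $P_2$, $R$ and $\eta\in(0,1)$ are fixed, and there is $c_0$ such that, for all $0\le s\le t$ and $z\in\mathbb R^n$,
$$\|A^{t-s}z\|^2\le c_0\Big(\eta^{t-s}\|z\|^2+\sum_{k\in\Omega\cap[s,t-1]}\eta^{t-k-1}\|CA^{k-s}z\|_R^2\Big).\tag{5}$$
Moreover, $c_\sigma$ and $c_\alpha/N$ lie in a fixed compact subset of $(0,\infty)$.

Inequality (5) follows from the detectability assumption of Wolff et al. (2025) by restarting at the next measurement, which is a bounded number of steps away. The smallest regularization weights allowed by their theorem satisfy the last condition.

**Theorem 2.** Let (1) be controllable, and let Assumptions 1 and 3 hold. There is $L_0$ such that, for all $L\ge L_0$ and $N\ge16mL$, some experiment of length $N$ gives
$$\gamma_L\lesssim\min\Big\{1,\ \varepsilon\sqrt L\Big(1+\frac L{\sqrt N}\Big)\Big\}\qquad\text{for all }\varepsilon>0.$$
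If (3d) is omitted, the same experiment gives $\gamma_L\lesssim\varepsilon\sqrt L$. In both cases, $c_1,c_2,\lambda$ in (4) are independent of $L$, $N$ and $\varepsilon$.

The proof is given in Appendix B. Theorems 1 and 2 match for every system when $N\gtrsim L^2$. For shorter experiments, we consider the unit delay
$$x(t+1)=u(t),\qquad y(t)=x(t),\qquad\mathbb X=\mathbb U=\{z\in\mathbb R:|z|\le1\}.\tag{6}$$
It satisfies (5) for every $\Omega$. We measure the experiment by
$$Q=\min_\omega\ \max_{\mathcal I}\Big|\sum_{t\in\mathcal I}u^d(t)e^{\mathrm i\omega t}\Big|,$$
where $\mathcal I$ ranges over the subintervals of $[0,N-1]$ with at most $L$ elements. Thus $Q$ is large only if each frequency is strongly excited within some single window.

**Theorem 3.** Consider (6) with $L\ge20$ and $N\ge2240L$. There is an absolute constant $c>0$ such that
$$\gamma_L\ge c\,\min\Big\{1,\frac{c_\sigma N}{c_\alpha}\Big\}\,\min\Big\{1,\frac{\varepsilon L^{3/2}}Q\Big\}$$
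for every experiment, every $\Omega$, and all weights.

**Corollary 1.** Consider (6) under Assumption 3, with $L\ge\max\{L_0,20\}$ and $N\ge2240L$.

(a) The infimum over all experiments of length $N$ satisfies
$$\inf\gamma_L\asymp\min\{1,\ \varepsilon\sqrt L\,(1+L/\sqrt N)\}.$$

(b) Let $u^d$ consist of independent uniform signs. With probability at least $1-2/N$, either the rank condition of Assumption 2 fails or $\gamma_L\gtrsim\min\{1,\varepsilon L/\sqrt{\ln N}\}$.

Both results are proved in Appendix C.

**Remark 1.** Take $N\asymp L$ and $\varepsilon\le1/L$ in Corollary 1. The best offset is of order $\varepsilon L$ with (3d), and of order $\varepsilon\sqrt L$ without it. Enforcing a constraint that the true state satisfies thus costs a factor $\sqrt L$. Removing this loss by experiment design requires $N\gtrsim L^2$, although the rank condition needs only $N\asymp L$.

**Remark 2.** The experiment in Theorem 2 uses a deadbeat feedback, so in general the theorem is an existence statement. For (6), the feedback is zero.

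One might try to escape Theorem 1 by changing the cost function. For stable systems, this gains little as long as (3b) is kept and the solution depends continuously on the data.

**Proposition 1.** Let Assumptions 1 and 2 hold, let $L\ge n+1$, and suppose that $\|A^L\|\max_{x\in\mathbb X}\|x\|\le\varepsilon/2$. Consider any estimator that, at time $L$, selects a solution $\alpha$ of (3b) depending continuously on $\tilde x^d$, and returns a point of $\mathbb X$ nearest to $\tilde x^d[L]\alpha$. Its offset is $\gtrsim\min\{1,\varepsilon\sqrt{L/\ln N}\}$.

The proof is given in Appendix A.

## 5. Application to a Biased State Sensor

The noise in our proofs is tailored to the data, but a constant bias already shows the effect. Consider (6), an odd prime $P$, a horizon $2\le L\le P-3$, and $N=L+P$. With the Legendre symbol $\chi_P$, let
$$x^d(t)=\tfrac12\big(\chi_P(t)+P^{-1/2}\big),\qquad u^d(t)=x^d(t+1).$$

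By the formula for Gauss sums, the discrete Fourier transform of one period has constant modulus $\sqrt P/2$. Hence its $P$ cyclic shifts are orthogonal, each with squared norm $P/4$ and entry sum $\sqrt P/2$. The matrix in Assumption 2 consists of $L+2$ shifts with one column deleted. It has full row rank, because a nonzero vector supported on the deleted column is not orthogonal to an unused shift.

Let $e_x\equiv\varepsilon$, $e_y=0$ and $v=0$. Online, let $x(t)=0$ at the multiples of $L$, and $x(t)=1/2$ otherwise. At each positive multiple of $L$, the minimum-norm solution of (3b) is $\alpha=\frac2P\sum_{k=1}^{L-1}x^d[k]^\top$. It reproduces the outputs and shifts every state by
$$\Gamma=\varepsilon(L-1)/\sqrt P.$$

Suppose that $\Gamma\le1/2$ and $\hat x(0)=\Gamma$. Then all terms of (3a) except the last vanish, so this $\alpha$ is optimal for all weights. By induction, the error equals $\Gamma$ at every multiple of $L$.

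| $L$ | 32 | 100 | 300 | 1000 |
|---|---|---|---|---|
| persistent error | 0.010 | 0.031 | 0.094 | 0.314 |

*Table 1. Values of $\Gamma$ for $P=1009$ and $\varepsilon=0.01$. The matrix in (3b) has condition number one in each case.*

## 6. Conclusion

In this work, we showed that the worst-case offset of sample- and data-based MHE grows at least like $\sqrt L$ until it saturates. Under Assumption 3 and for $N/L$ above a constant, we gave an upper bound in $L$ and $N$ that no experiment improves for a scalar system.

These results concern worst-case noise, so they are compatible with good performance under independent zero-mean noise. Proposition 1 suggests that a horizon-independent scheme should relax the exact input constraint (3b).

## References

Akçay, H. and Hjalmarsson, H. (1994). The least-squares identification of FIR systems subject to worst-case noise. *Syst. Control Lett.*, 23, 329–338.

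Boyd, S. (1986). Multitone signals with low crest factor. *IEEE Trans. Circuits Syst.*, 33, 1018–1022.

Carleson, L. (1966). On convergence and growth of partial sums of Fourier series. *Acta Math.*, 116, 135–157.

Dahleh, M.A., Theodosopoulos, T.V., and Tsitsiklis, J.N. (1993). The sample complexity of worst-case identification of FIR linear systems. *Syst. Control Lett.*, 20, 157–166.

Duan, P., He, J., Lv, Y., and Wen, G. (2026). Data-driven moving horizon estimators for linear systems with sample complexity analysis. arXiv:2604.08328.

Giannopoulos, A. (1997). On some vector balancing problems. *Studia Math.*, 122, 225–234.

Hunt, R.A. (1968). On the convergence of Fourier series. In *Orthogonal Expansions and their Continuous Analogues*, 235–255.

Li, X. and Yin, X. (2026). Learning-based data-enabled moving horizon estimation with application to membrane-based biological wastewater treatment process. arXiv:2602.13957.

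Poolla, K. and Tikku, A. (1994). On the time complexity of worst-case system identification. *IEEE Trans. Autom. Control*, 39, 944–950.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10, 855–859.

Schiller, J.D., Muntwiler, S., Köhler, J., Zeilinger, M.N., and Müller, M.A. (2023). A Lyapunov function for robust stability of moving horizon estimation. *IEEE Trans. Autom. Control*, 68, 7466–7481.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 626–633.

Szarek, S.J. (1976). On the best constants in the Khinchin inequality. *Studia Math.*, 58, 197–208.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B. (2005). A note on persistency of excitation. *Syst. Control Lett.*, 54, 325–329.

Wolff, T.M., Krauss, I., Lopez, V.G., and Müller, M.A. (2025). Data-based moving horizon estimation under irregularly measured data. arXiv:2512.20259.

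Wolff, T.M., Lopez, V.G., and Müller, M.A. (2024). Robust data-driven moving horizon estimation for linear discrete-time systems. *IEEE Trans. Autom. Control*, 69.

Yao, J., Huang, Z., Li, X., and Yin, X. (2026). Online outlier-resilient data-driven moving horizon estimation for linear discrete-time systems. arXiv:2611.32279.

## Appendix A. Proofs of Theorem 1 and Proposition 1

The proof of Theorem 1 has two parts. We first identify trajectories for which (3) can be solved independently of the weights. We then find one among them whose coefficient vector has a large $\ell_1$ norm.

Write $U=H_L(u^d_{[0,N-2]})$, which has full row rank. All lower bounds use $e_y=0$ and $v=0$.

**Part I: Trajectories with a known optimizer.**

**Lemma 2.** Let $(x,u)$ be a trajectory on $[0,L]$ with $x(0)=x(L)=0$, whose states and inputs have norm at most $r$. Suppose that $\alpha_0=U^\dagger u_{[0,L-1]}$ satisfies $x^d[0]\alpha_0=0$. Then $\gamma_L\ge\Gamma:=\min\{r,\varepsilon\|\alpha_0\|_1\}$.

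*Proof.* We may assume $\alpha_0\ne0$. The combination of noise-free data with coefficients $\alpha_0$ has the same input and initial state as $(x,u)$. It therefore reproduces all states and outputs.

Let $d$ be the first unit vector. Set $e_x(t)=0$ for $t<L$, and
$$e_x(L+i)=\frac{\Gamma\operatorname{sign}(\alpha_{0,i})}{\|\alpha_0\|_1}\,d,\qquad i\in[0,N-L-1].$$
This noise satisfies (2), and
$$\tilde x^d[k]\alpha_0=x(k)+\vartheta_k\Gamma d,\qquad|\vartheta_k|\le1,\qquad\vartheta_L=1.$$
All these vectors have norm at most $2r$.

Put $\vartheta=\vartheta_0$ and fix $K\ge1$. Start from $x(0)=0$ and $\hat x(0)=\vartheta^K\Gamma d$. Apply $\vartheta^{K-j}u$ on $[(j-1)L,jL-1]$ for $j=1,\dots,K$, with $0^0=1$, and zero afterwards. This trajectory is admissible and vanishes at the multiples of $L$. We claim that
$$\hat x(jL)=\vartheta^{K-j}\Gamma d,\qquad j\in[0,K].$$

Suppose that the claim holds for $j-1$. At time $jL$, the vector $\alpha=\vartheta^{K-j}\alpha_0$ is feasible with zero slacks, and its first state equals the prior. Thus the first three terms of (3a) vanish. This vector is also the unique minimizer of the fourth term under (3b). Every optimal solution therefore has this $\alpha$ and $\sigma^x=0$, which proves the claim for $j$.

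At $t=KL$, inequality (4) gives $\Gamma\le c_1\lambda^{KL}r+\gamma$. Let $K\to\infty$. ∎

The same proof applies when (3d) is omitted.

**Part II: Choice of the trajectory.**

Since $m(n+1)>n$, some nonzero input $u^\circ$ of length $n+1$ steers the origin to the origin. Scale it so that its inputs and states have norm at most $r$, and call it a *loop*.

Choose $M=\lfloor L/(n+1)^2\rfloor$ disjoint blocks in $[0,L-1]$, each holding $n+1$ consecutive loops. The condition $x^d[0]U^\dagger u=0$ consists of $n$ linear equations. Hence, in block $j$, some combination $u_j$ of its loops satisfies this condition and has largest coefficient of modulus one.

Let $\alpha_j=U^\dagger u_j$ and $\bar u=\max_{u\in\mathbb U}\|u\|_\infty$. From $U\alpha_j=u_j$, we obtain $\|\alpha_j\|_1\ge\|u^\circ\|_\infty/\bar u$. For random signs $s_j$, Lemma 1(a) and the Cauchy–Schwarz inequality give
$$\mathbb E\Big\|\sum_js_j\alpha_j\Big\|_1\ge\frac1{\sqrt2}\sum_i\Big(\sum_j\alpha_{j,i}^2\Big)^{1/2}\ge\frac1{\sqrt{2M}}\sum_j\|\alpha_j\|_1\ge\sqrt{\frac M2}\,\frac{\|u^\circ\|_\infty}{\bar u}.$$
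Every input $\sum_js_ju_j$ satisfies the hypotheses of Lemma 2. Choosing signs that attain at least the mean proves Theorem 1. ∎

**Proof of Proposition 1.** Start from $x(0)=\hat x(0)=0$. Let $u$ consist of $\lfloor L/(n+1)\rfloor$ consecutive loops with random signs, followed by zeros. Then $x(L)=0$ and $\|u\|^2\gtrsim L$.

By Hoeffding's inequality and a union bound over the columns of $U$, some signs give $\|U^\top u\|_\infty\lesssim\sqrt{L\ln N}$. Every solution of $U\alpha=u$ satisfies $\|u\|^2=\alpha^\top U^\top u$, and hence $\|\alpha\|_1\gtrsim\sqrt{L/\ln N}$.

For $z\in\mathbb R^{N-L}$ with $\|z\|_\infty\le\varepsilon$, set $e_x(L+i)=z_id$, and $e_x(t)=0$ for $t<L$. Let $\alpha(z)$ be the selected vector. By Brouwer's theorem, the map that clips $z+\alpha(z)$ to this cube has a fixed point. There, $z_i\alpha_i=\varepsilon|\alpha_i|$ for all $i$, so
$$\tilde x^d[L]\alpha=A^Lx^d[0]\alpha+\varepsilon\|\alpha\|_1d.$$
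This vector has norm at least $\varepsilon\|\alpha\|_1/2$. Any nearest point in $\mathbb X$ has norm at least $\min\{2r,\varepsilon\|\alpha\|_1/2\}$. ∎

## Appendix B. Proof of Theorem 2

The proof has three parts. The first is the usual comparison with a candidate solution, as in Wolff et al. (2025). The second constructs the experiment and the candidate. The third bounds the state slack of the candidate.

**Part I: Reduction to a candidate solution.**

Fix $t$. Let $\hat\alpha$ be optimal with cost $J^*$, and let $x'$ be the combination of noise-free offline states with coefficients $\hat\alpha$. This is a trajectory on $[s,t]$ driven by the online input.

By Assumption 3, both $\varepsilon\|\hat\alpha\|_1\le\varepsilon\sqrt N\|\hat\alpha\|$ and $\|\sigma^x\|$ are $\lesssim\sqrt{J^*}$. Therefore, (3c) gives
$$\|x'(k)-\bar x(k)\|\lesssim\sqrt{J^*},\qquad\|C(x(k)-x'(k))+v(k)-\sigma^y(k)\|\lesssim\sqrt{J^*},$$
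for $k\in[s,t]$ and $k\in\Omega_t$, respectively. Put
$$E_t=\eta^{L_t/2}\|x(s)-\hat x(s)\|+\sum_{k\in\Omega_t}\eta^{(t-k-1)/2}\|v(k)\|.$$
Apply (5) to $z=x(s)-x'(s)$. Using the first two terms of (3a) and $\sum_j\eta^j<\infty$, we obtain $\|x(t)-\hat x(t)\|\lesssim E_t+\sqrt{J^*}$.

Suppose that every admissible segment of at most $L$ steps is reproduced from the noise-free data by some $\alpha$ with
$$\varepsilon\sqrt N\|\alpha\|+\|H_{L_t+1}(e_{x,[0,N-1]})\alpha\|\le\Delta.\tag{B.1}$$
This $\alpha$ and $\bar x=x$ define a feasible point, so $\sqrt{J^*}\lesssim E_t+\Delta$. Thus $\|x(t)-\hat x(t)\|\le c(E_t+\Delta)$ for a constant $c\ge2$.

Let $\lambda=\eta^{1/4}$, and choose $L_0\ge2n+1$ with $c\lambda^{L_0}\le1$. For $L\ge L_0$, we have $c\eta^{L/2}\le\lambda^L\le1/2$. Iterating over the windows gives (4) with $c_1=c_2=c$ and $\gamma=2c\Delta$. Moreover, (3d) implies $\gamma_L\le\operatorname{diam}\mathbb X$.

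If (3d) is omitted, we use the candidate with $\sigma^x=0$ instead. Its first state differs from $x(s)$ by $\lesssim\varepsilon\sqrt N\|\alpha\|$. The second term of (B.1) is then not needed.

**Part II: Construction of the experiment.**

Choose $F$ with $(A+BF)^n=0$, and write $u=Fx+w$. Each state is then a linear function of the preceding $n$ values of $w$. Let $T$ be the smallest power of two with $T\ge L+2n+1$, so that $T\le4L$.

By controllability, every admissible online segment is generated, from time $n$ on, by a word $w(0),\dots,w(T-1)$ with entries of size $\lesssim1$. The data column starting at time $i+n$ is generated in the same way by $w^d_{[i,i+T-1]}$. It therefore suffices to represent words by windows of $w^d$.

Let $\nu$ be the largest power of two with $\nu\le\min\{T,N/(4mT)\}$, and put $W=T/\nu$. Then
$$W\lesssim1+L^2/N.\tag{B.2}$$
Split $[0,T-1]$ into $\nu$ consecutive bands $\mathcal B_j$ of size $W$. Extend the signs of Lemma 1(b) periodically, and define
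$$\phi_j(\tau)=\frac1{\sqrt{2W}}\sum_{k\in\mathcal B_j}\rho_ke^{\mathrm i\omega_k\tau},\qquad\omega_k=\frac{2\pi k}T.$$
Then $|\phi_j|\le1$. This use of Rudin–Shapiro signs for multisines follows Boyd (1986).

For each input channel and each $j$, let $w^d$ equal $a\operatorname{Re}\phi_j$ for $2T$ steps and then $a\operatorname{Im}\phi_j$ for $2T$ steps in that channel, and zero in the others. This takes $4m\nu T\le N$ steps. Repeat it $M=\lfloor N/(4m\nu T)\rfloor$ times, and pad with zeros. With $x^d(0)=0$ and a small constant $a>0$, the trajectory is admissible.

Expand one channel of a word as $w(\tau)=\sum_kz_ke^{\mathrm i\omega_k\tau}$, where $\|z\|\lesssim1$. Define
$$\beta_j(h)=\frac{\sqrt{2W}}{aT}\sum_{k\in\mathcal B_j}\rho_kz_ke^{-\mathrm i\omega_kh},\qquad h\in[0,T-1].$$
Orthogonality of the exponentials gives
$$\sum_{j,h}\beta_j(h)\,a\phi_j(h+\tau)=w(\tau),\qquad\sum_{j,h}|\beta_j(h)|^2\lesssim W/T.$$

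Assign the coefficient $\operatorname{Re}\beta_j(h)$ to window $h$ of the real segment, and $-\operatorname{Im}\beta_j(h)$ to window $h$ of the imaginary segment. Sum over the channels and average over the repetitions. The resulting $\alpha$ represents the word, and
$$N\|\alpha\|^2\lesssim M\nu T\cdot\frac W{MT}=T.\tag{B.3}$$
Every word can be represented in this way, and every input of length $L+n+1$ is generated by a word. Hence the rank condition of Assumption 2 holds.

**Part III: Bound on the state slack.**

By the triangle inequality, it suffices to treat one state coordinate, one channel, one repetition, and either the real or the imaginary segments. Let $e_j$ be the state noise with time counted from $n$ steps after the start of segment $j$, extended by zero beyond the record. We must bound the sequence
$$\sum_{j,h}\beta_j(h)e_j(h+\tau)=\frac{\sqrt{2W}}a\,S(\tau),\qquad\tau\in[0,T-1],$$
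where
$$S(\tau)=\sum_k\rho_kz_ke^{\mathrm i\omega_k\tau}b_k(\tau),\qquad b_k(\tau)=\frac1T\sum_{h=\tau}^{\tau+T-1}e_j(h)e^{-\mathrm i\omega_kh}\quad(k\in\mathcal B_j).$$

The amplitudes vary slowly: $|b_k|\le\varepsilon$ and $|b_k(\tau+1)-b_k(\tau)|\le2\varepsilon/T$. Both bounds persist when we extend $b_k$ to period $2T$ by $b_k(2T-1-\tau)=b_k(\tau)$. Write $b_k(\tau)=\sum_{-T<l\le T}b_{kl}e^{\mathrm i\pi l\tau/T}$. Parseval's identity for $b_k$ and for its differences, together with $|e^{\mathrm i\pi l/T}-1|\ge2|l|/T$, gives
$$\sum_l(1+l^2)|b_{kl}|^2\le2\varepsilon^2.$$

Each Fourier coefficient of $S$ is a sum of terms $\rho_kz_kb_{kl}$ with $2k+l$ fixed modulo $2T$. Each $l$ occurs at most once in such a sum. Since $\sum_l(1+l^2)^{-1}\le4$, the Cauchy–Schwarz inequality yields
$$\frac1{2T}\sum_{\tau=0}^{2T-1}|S(\tau)|^2\le4\sum_k|z_k|^2\sum_l(1+l^2)|b_{kl}|^2\le8\varepsilon^2\|z\|^2.$$

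Thus the second term of (B.1) is $\lesssim\varepsilon\sqrt{WT}$. By (B.3), the first is $\lesssim\varepsilon\sqrt T$. Together with (B.2) and Part I, this proves both claims. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

The noise has two components. The first pushes the reconstructed state slightly outside $\mathbb X$ at a number of times proportional to $L$. The second lets the optimizer reduce these violations, in such a way that all the corrections add up in the final state. Part I constructs the second component, Part II the trajectory and the first component, and Part III solves (3).

Let $\ell$ be the power of two with $L/40<\ell\le L/20$. For $j\in\{2,5,8\}$, put
$$I_j=[L-(j+1)\ell,\ L-j\ell-1].$$
Extend $x^d$ by zero outside $[0,N-1]$. At time $L$, constraint (3b) reads $x^d[k]\alpha=x(k)$ for $k\in[1,L]$.

**Part I: A bounded sequence with prescribed correlations.**

**Lemma 3.** There is an absolute constant $c_*\in(0,1]$ such that, for each $j$, some sequence $q$ on $[0,N-1]$ and its Gram matrix $G=(q[k]q[k']^\top/N)_{k,k'\in[0,L]}$ satisfy:

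(a) $\|q\|_\infty\le1$ and $\|G\|\le1$;

(b) $q[k]\,x^d[k']^\top=0$ for $k\in[0,L]$ and $k'\in[0,2L]$;

(c) $G_{0k}=0$ for $k\in I_j$;

(d) $\sum_{k\in I_j}|G_{Lk}|\ge c_*\sqrt\ell$.

*Proof.* We use the Gaussian slab argument from discrepancy theory (see Giannopoulos, 1997).

Let $g$ be supported on $L-I_j=[j\ell+1,(j+1)\ell]$, with the Rudin–Shapiro signs divided by $\sqrt\ell$ as its values. Then $\|g\|=1$, and its Fourier transform is bounded by $\sqrt2$. Let
$$\mathcal S=\bigcup_{h=1}^{\lfloor N/(2L)\rfloor-1}[2hL,\ 2hL+\ell-1],\qquad\text{so that }|\mathcal S|\ge N/160.$$
For $\xi$ supported on $\mathcal S$, put $\tilde q=\xi+g*\xi$, where $*$ denotes convolution.

The support of $\tilde q$ lies in $[L,N-L-1]$. Hence, for $k\in[0,L]$ and any sequence $z$,
$$\tilde q[k]\,z[k']^\top=\sum_t\tilde q(t)z(t+k'-k).\tag{C.1}$$
Two points of the support are at distance less than $10\ell$ or more than $L$. Since $I_j\subset[11\ell,L]$, this gives (c).

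Modulo $2L$, the sequences $\xi$, $g*\xi$ and $g*g*\xi$ are supported in the disjoint intervals $[0,\ell-1]$, $[j\ell+1,(j+2)\ell-1]$ and $[2j\ell+2,(2j+3)\ell-1]$. Therefore,
$$\sum_{k\in I_j}g(L-k)\,\tilde q[L]\tilde q[k]^\top=\langle\tilde q,g*\tilde q\rangle=\|g*\xi\|^2.\tag{C.2}$$

By (C.1), property (b) holds for all $\xi$ in a subspace $V\subset\mathbb R^{\mathcal S}$ of codimension at most $3L+1$. The quadratic form $Z=\|g*\xi\|^2$ has norm at most 2 and trace $|\mathcal S|$. Its eigenvalues $\lambda_i$ on $V$ thus lie between 0 and 2, and
$$\sum_i\lambda_i\ge|\mathcal S|-2(3L+1)\ge N/320.$$
Let $\xi$ be standard Gaussian on $V$. Then $\mathbb Ee^{-Z/4}=\prod_i(1+\lambda_i/2)^{-1/2}\le e^{-N/2560}$. Markov's inequality gives
$$\mathbb P(Z\le N/1280)\le e^{-N/5120}.$$

Now consider the values of $\xi$ and $g*\xi$ on $[0,N-1]$, and the real and imaginary parts of the $N$-point discrete Fourier transform of $\xi$ divided by $\sqrt N$. These are $4N$ Gaussian variables of variance at most one. By Lemma 1(c), they all have modulus at most $\Lambda$ with probability at least $(1-2e^{-\Lambda^2/2})^{4N}$. For a large absolute constant $\Lambda$, this exceeds $e^{-N/5120}$. Hence some $\xi\in V$ satisfies all these bounds and $Z>N/1280$.

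Set $q=\tilde q/(4\Lambda)$. Then $\|q\|_\infty\le1$, and the discrete Fourier transform of $q$ is bounded by $\sqrt N$. Its moduli are the singular values of the matrix $(q((k+i)\bmod N))_{k,i}$, which contains $H_{L+1}(q_{[0,N-1]})$ as a submatrix. This proves (a). Finally, (d) follows from (C.2), because $|g|=\ell^{-1/2}$ on its support. ∎

**Part II: Construction of the trajectory and the noise.**

Let $\omega$ attain the minimum in the definition of $Q$. For each $j$, take $G$ from Lemma 3 and put $h_j(k)=G_{Lk}$ for $k\in I_j$. Then $\|h_j\|\le1$.

For every $k$, the sum $\sum_{l=\ell}^{2\ell-1}e^{\mathrm i\omega l}e^{-\mathrm i\omega(k+l)}$ has modulus $\ell$. Split both factors into real and imaginary parts. By Lemma 3(d), there are $f_j,p_j\in\{\cos(\omega\,\cdot),\sin(\omega\,\cdot)\}$ with
$$\sum_{k\in I_j}|h_j(k)|\,\Big|\sum_{l=\ell}^{2\ell-1}f_j(l)p_j(k+l)\Big|\ge\frac{c_*\ell^{3/2}}4.\tag{C.3}$$

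Let $x_j$ equal $\operatorname{sign}h_j$ on $I_j$, with $\operatorname{sign}0=1$. Let it equal $p_j/2$ at the next $2\ell$ times, and zero elsewhere. The three sequences have disjoint supports in $[L-9\ell,L-1]$.

Choose the index $j$ for which the linear functional $x\mapsto x^d[0]U^\dagger x_{[1,L]}$ has the smallest modulus at $x_j$. Adding the other two sequences with coefficients of modulus at most $1/2$ cancels its value. We obtain an admissible state trajectory $x$ such that, with $\alpha_0=U^\dagger x_{[1,L]}$,
$$x(0)=x(L)=0,\qquad x^d[0]\alpha_0=0,\qquad|x(k)|\le\tfrac12\ \text{ for }k\notin I_j.\tag{C.4}$$
From now on, we drop the index $j$.

Define
$$\Gamma=\min\Big\{1,\frac{\varepsilon L^{3/2}}Q\Big\},\qquad\theta=\pm\frac\Gamma{2L^{3/2}},\qquad\Theta=|\theta|\ell^{3/2},$$
$$\mu=\min\Big\{\frac{c_*}{32},\frac{c_\sigma N}{8c_\alpha}\Big\},\qquad\kappa=\sqrt{\frac{2c_\alpha\mu}{c_\sigma N}}\le\frac12.$$
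Then $\Gamma/506\le\Theta\le1/4$. It suffices to prove $\gamma_L\ge\mu c_*\Theta/128$.

If $\varepsilon\|\alpha_0\|_1\ge\mu c_*\Theta/64$, this follows from Lemma 2 applied to $x/2$ with $r=1/2$. We may therefore assume that
$$\varepsilon\|\alpha_0\|_1<\mu c_*\Theta/64.\tag{C.5}$$

We choose $\hat x(0)=0$ and
$$e_x=e+\kappa\varepsilon q,\qquad e(t)=\theta\sum_{l=\ell}^{2\ell-1}f(l)\,x^d(t+l).$$
Since $|e(t)|\le|\theta|Q\le\varepsilon/2$, this noise satisfies (2). For $k\in I$ and every solution $\alpha$ of (3b),
$$e[k]\alpha=b(k):=\frac\theta2\sum_{l=\ell}^{2\ell-1}f(l)p(k+l).$$
We have $\|b\|\le\Theta/2$, and (C.3) gives $\sum_{k\in I}|h(k)||b(k)|\ge c_*\Theta/8$.

Let $\psi(z)=z-\max\{-1,\min\{1,z\}\}$ be the signed constraint violation. On $I$, we have $x=\operatorname{sign}h$ and thus $\psi(x+b)+\psi(x-b)=x|b|$. Hence we can choose the sign of $\theta$ so that $\sigma_0=\psi(x+b)|_I$ satisfies
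$$\langle h,\sigma_0\rangle\ge c_*\Theta/16,\qquad\|\sigma_0\|\le\Theta/2.\tag{C.6}$$

**Part III: Solution of the MHE problem at time $L$.**

Write the solutions of (3b) as $\alpha=\alpha_0+\beta$ with $\beta\in\ker U$. By Lemma 3(b), each $q[k]^\top$ lies in $\ker U$ and is orthogonal to $\alpha_0$. Keeping only the last term of (3a) and the state slacks on $I$, we obtain $J\ge J_0(\beta)$, where
$$J_0(\beta)=c_\sigma\sum_{k\in I}\psi\big(x(k)+b(k)+\kappa\varepsilon q[k]\beta\big)^2+2c_\alpha\varepsilon^2\big(\|\alpha_0\|^2+\|\beta\|^2\big).$$

The function $J_0$ is strongly convex and differentiable. Let $\beta$ be its minimizer on $\ker U$. Let $\sigma(k)$ be the corresponding values of $\psi$, extended by zero outside $I$, and put $\zeta(k)=\kappa\varepsilon q[k]\beta$. Stationarity gives
$$\beta=-\frac{c_\sigma\kappa}{2c_\alpha\varepsilon}\sum_{k\in I}\sigma(k)q[k]^\top,\qquad\text{and hence}\qquad\zeta=-\mu G\sigma.$$

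Since $\psi$ is 1-Lipschitz and $\|G\|\le1$, we have $\|\sigma-\sigma_0\|\le\mu\|\sigma\|$. With (C.6), this gives $\|\sigma\|\le\Theta$ and
$$\|\zeta\|\le\mu\Theta,\qquad|\zeta(L)|=\mu|\langle h,\sigma\rangle|\ge\mu\Big(\frac{c_*}{16}-\mu\Big)\Theta\ge\frac{\mu c_*\Theta}{32}.\tag{C.7}$$

We now check that all discarded terms of (3a) can be made zero at $\alpha=\alpha_0+\beta$. By Lemma 3(b), $x^d[k]\beta=e[k]\beta=0$ for $k\in[0,L]$.

- *Outputs.* By (3b) and (C.4), $x^d[k]\alpha=x(k)$ for all $k\in[0,L]$. Hence $\sigma^y=0$, whatever $\Omega$ is.
- *First state.* We have $e[0]\alpha=0$, because $x$ vanishes on $[\ell,2\ell-1]$. Lemma 3(c) gives $\zeta(0)=0$. Thus $\tilde x^d[0]\alpha=0=\hat x(0)$.
- *Other states.* For $k\notin I$, we have $\tilde x^d[k]\alpha=x(k)+e[k]\alpha_0+\zeta(k)$. By (C.4), (C.5) and (C.7), its modulus is at most one, so no slack is needed.

Therefore, the optimal value of (3) equals $\min J_0$. Every optimal solution has this $\alpha$ and zero state slack outside $I$. Since $x(L)=0$, (C.5) and (C.7) give
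$$|\hat x(L)-x(L)|\ge|\zeta(L)|-\varepsilon\|\alpha_0\|_1\ge\mu c_*\Theta/64.$$
The initial error and the online noise are zero, so this is a lower bound on $\gamma_L$. This proves Theorem 3. ∎

**Proof of Corollary 1.** Assumption 3 gives $c_\sigma N/c_\alpha\gtrsim1$. A sum over an interval is a difference of two partial sums, so Lemma 1(d) gives $Q\lesssim\sqrt N$ for every experiment. Theorems 1–3 now prove (a).

For (b), take $\omega=0$. By Hoeffding's inequality, each of the at most $N^2$ interval sums exceeds $\sqrt{6L\ln N}$ in modulus with probability at most $2N^{-3}$. Hence $Q\le\sqrt{6L\ln N}$ with probability at least $1-2/N$, and Theorem 3 applies whenever the rank condition holds. ∎
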